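# Learning weighted linear grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given query access to a function on words, one would like to recover a small grammar which computes it. This can be done in polynomial time for multiplicity automata. We study the larger class of *weighted linear grammars*, which covers unambiguous linear languages, weighted transducers, pair hidden Markov models and noncommutative skew circuits. Such functions can have exponential Hankel rank, and the order in which their derivations produce letters is hidden. We design an algorithm CORNER which identifies any of them exactly on the words of length $n$, in polynomial time, by evaluating its multilinear extension. In particular, noncommutative skew circuits are learnable in polynomial time. We then show that ordinary membership queries suffice for polynomial-time PAC learning whenever the examples come from an unknown hidden Markov model. Under an arbitrary distribution, they suffice in time $2^{O(\sqrt{n\log n})}$ for grammars of polynomial size over a fixed alphabet. No parse, alignment or genericity assumption is used.

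## 1 Introduction

In learning with queries, an unknown function $f$ on words is accessed through its values at inputs chosen by the learner. Angluin [1] showed that deterministic automata can be learned efficiently from membership and equivalence queries. Her method extends to multiplicity automata over a field [5, 6], and from there to algebraic branching programs, which can be reconstructed from evaluations [3, 8, 11]. All these algorithms use the fact that the residuals $w\mapsto f(xw)$ span a space of small dimension.

The next natural class consists of the *linear* grammars, whose rules may write a letter at either end of the word. Here the residuals can span a space of exponential dimension, already for palindromes [15]. Earlier algorithms therefore restrict the grammar or ask for more information. They deal with even linear grammars, where the two ends advance together [18], with deterministic linear grammars [10], or with deterministic two-tape machines [19, 20]. Others receive the shapes of the parse trees, which turns the problem into that of learning a tree automaton [7, 14, 16]. For weighted transducers with hidden alignments, Bailly, Carreras and Quattoni [4] proposed a convex relaxation of a rank minimization problem. In algebraic complexity, weighted linear grammars are called *noncommutative skew circuits*. Limaye, Malod and Srinivasan [13] proved exponential lower bounds for them, but to our knowledge no polynomial-time learning algorithm was known.

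We give such an algorithm. It uses the usual queries of arithmetic circuit learning, in which each letter is replaced by a linear combination of letters. We call them *soft queries*. For a target with $k$ nonterminals over $d$ letters, it returns a linear grammar with $O(d^2k^2n^4)$ nonterminals which agrees with the target on all words of length $n$ (Theorem 1).

We next consider ordinary membership queries. We show that the whole class is PAC learnable in polynomial time under every distribution of polynomial Hankel rank (Theorem 2). This includes product distributions and hidden Markov models, and the distribution need not be known. Under arbitrary distributions we obtain time $2^{O(\sqrt{n\log d\,\log(kn)})}$, up to polynomial factors (Theorem 3), whereas learning the target as a multiplicity automaton takes time $d^{\Theta(n)}$ in the worst case. We do not obtain polynomial time in this last setting. Both theorems apply to the languages of unambiguous linear grammars, with yes/no queries. For an ambiguous grammar the queries must return weights: with yes/no answers, even nondeterministic automata are hard to learn under arbitrary distributions, under cryptographic assumptions [2].

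The proofs rest on the following count. With $m$ prefixes $x$ and $m$ suffixes $y$ one can form $m^2$ functions $w\mapsto f(xwy)$, but they span only $O(knm)$ dimensions. This is a version, for arbitrary lists of words, of the rank deficiency between outer and inner positions used in [13]. If the prefixes and suffixes are random, all entries of the array play the same role, so its corner is a linear combination of the others. Such a relation lets us exchange *either* the current prefix *or* the current suffix for a stored one, and this turns out to be enough to build a linear grammar. For ordinary words the relation sometimes fails, and failures could propagate through the recursion. We control them by charging each one to a drop in the dimension of an array.

Section 2 fixes the notation, gives an example and proves the dimension bound. The algorithm CORNER is presented in Section 3. Ordinary membership queries are treated in Section 4.

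## 2 Preliminaries

*Weighted linear grammars.* Let $\Sigma$ be an alphabet of $d\ge2$ letters, $\varepsilon$ the empty word and $K$ a field. Running times count operations in $K$. A *weighted linear grammar* with $k$ nonterminals is given by a row vector $\iota\in K^k$, a column vector $\tau\in K^k$ and matrices $A_a,B_a\in K^{k\times k}$ for $a\in\Sigma$. The entries $A_a[q,q']$, $B_a[q,q']$ and $\tau[q]$ are the weights of the rules $q\to aq'$, $q\to q'a$ and $q\to\varepsilon$. The grammar computes $f(w)=\iota F(w)$, where $F(\varepsilon)=\tau$ and

$$F(w_1\cdots w_\ell)=A_{w_1}F(w_2\cdots w_\ell)+B_{w_\ell}F(w_1\cdots w_{\ell-1}).\tag{1}$$

Thus $f(w)$ is the total weight of the derivations of $w$. Any linear grammar without cycles of rules $q\to q'$ can be put in this form with a polynomial increase in size. An unambiguous grammar with unit weights computes the indicator function of its language. A weighted transducer on pairs $(u,v)$ is a linear grammar on the words $u\#\tilde v$, where $\tilde v$ is the mirror image of $v$.

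Throughout, $f$ is computed by a grammar with at most $k$ nonterminals, and the learner is given $k$ and a length $n$.

*Queries.* A *membership query* returns $f(w)$ for a word $w$. A *soft letter* is a vector of $K^\Sigma$, ordinary letters being the standard basis vectors. A *soft word* is a sequence $e_1\cdots e_\ell$ of soft letters, and a *soft query* returns

$$f(e_1\cdots e_\ell)=\sum_{w\in\Sigma^\ell}f(w)\prod_{p=1}^{\ell}e_p(w_p).$$

If $f$ is a probability distribution and $e_p(a)$ is the probability of the $p$-th observation given the letter $a$, this is the likelihood of a noisy observation. We extend $F$ multilinearly, and $A_a,B_a$ linearly in $a$. Then (1) holds for soft words.

In *PAC learning with membership queries*, the learner also receives independent examples from a distribution $\mu$ on $\Sigma^n$. With probability at least $1-\delta$, it must output a function which differs from $f$ on a set of $\mu$-measure at most $\eta$. Our time bounds cover both learning and evaluating this function.

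*An example.* Rearranging the positions does not reduce linear grammars to automata, as a classical shifting argument shows (see [12]). For even $r$ and $u,v\in\{0,1\}^r$, let

$$f(s\,u\,\tilde v)=\Big(\sum_i u_iv_{i+s}\Big)\bmod 2,$$

where the integer $s\in(-r,r)$ is written in binary. An unambiguous linear grammar with $O(r^2)$ nonterminals reads $s$, skips $|s|$ letters at the appropriate end, and then alternates between the ends.

Now fix any order of the positions, and stop as soon as half of $u$ or half of $v$ has been read. At least $r^2/4$ pairs $(u_i,v_{i'})$ are separated, and at least $r/8$ of them have the same shift $i'-i$. The Hankel matrix at this point contains the matrix of the inner product modulo 2 on these pairs. Hence a multiplicity automaton over $\mathbb Q$ which follows this order needs at least $2^{r/8}-1$ states.

*Two-sided residuals.* A *level* is a pair $(i,j)$ of nonnegative integers with $i+j\le n$. It is *inner* if $i,j\ge1$ and $i+j<n$. For soft words $x,y$ of lengths $i,j$, define

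$$h_{x,y}(w)=f(xwy),\qquad w\in\Sigma^{n-i-j}.$$

**Lemma 1.** *There are row vectors $c(\cdot,\cdot)$ and $c'(\cdot,\cdot)$, depending only on the grammar and their two arguments, such that for all nonempty soft words $x,y$ and all $w$,*

$$f(xwy)=\sum_{\substack{x=x''x'\\ x'\neq\varepsilon}}c(x'',y)\,F(x'w)+\sum_{\substack{y=y'y''\\ y'\neq\varepsilon}}c'(x,y'')\,F(wy').\tag{2}$$

*Proof.* Expand $\iota F(xwy)$ by (1), and stop each branch as soon as $x$ or $y$ has been used up. A branch which uses up $y$ has removed $y$ and a proper prefix $x''$ of $x$. Its coefficient is $\iota$ times a product of matrices indexed by the removed letters. Let $c(x'',y)$ be the sum of these coefficients over all orders of removal which end with a letter of $y$. The branches which use up $x$ define $c'$ in the same way. ∎

**Proposition 1.** *Let $R=kn$ and let $(i,j)$ be an inner level. For any soft words $x_1,\dots,x_m$ of length $i$ and $y_1,\dots,y_m$ of length $j$, the $m^2$ functions $h_{x_s,y_t}$ span a space of dimension at most $Rm$.*

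*Proof.* By (2), they lie in the span of the coordinates of the maps $w\mapsto F(x'w)$ and $w\mapsto F(wy')$. Here $x'$ is a nonempty suffix of some $x_s$, and $y'$ is a nonempty prefix of some $y_t$. There are at most $k(i+j)m$ such coordinates. ∎

## 3 Identifying linear grammars from soft queries

Let $R=kn$ and $m=R+1$. Fix a finite set $\Omega\subseteq K$ with $|\Omega|\ge 2d^2n^3R^4/\delta$. If $K$ is too small we work, as usual, in an extension field. A *random* soft word has independent coordinates, uniform in $\Omega$. The collections below are lists, and repeated entries are regarded as distinct.

---

**Algorithm CORNER**

**Input:** $n,k,\delta$ and soft queries to $f$. **Output:** a weighted linear grammar.

1. Draw two lists $E,E'$ of $d$ random soft letters, and fail unless both are bases of $K^\Sigma$. Write each $a\in\Sigma$ as $a=\sum_{e\in E}\theta_{a,e}\,e=\sum_{e\in E'}\theta'_{a,e}\,e$.

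2. Put $X_0=X_0^+=Y_0=Y_0^+=\{\varepsilon\}$. For $1\le i\le n$, draw lists $X_i,Y_i$ of $R$ random soft words of length $i$, and put
$$X_i^+=X_i\cup X_{i-1}E,\qquad Y_i^+=Y_i\cup E'Y_{i-1}.$$

3. For each inner level $(i,j)$, draw $Rm$ random soft words of length $n-i-j$, called *tests*. For each $x\in X_{i-1}E$ and $y\in E'Y_{j-1}$, find coefficients such that
$$h_{x,y}=\sum_{(x',y')}\lambda_{x',y'}\,h_{x',y'}\tag{3}$$
holds on all the tests. The sum is over $(X_i\cup\{x\})\times(Y_j\cup\{y\})$ with the pair $(x,y)$ removed. Fail if there is no solution.

4. For each level $(i,j)$ and each $(x,y)\in X_i^+\times Y_j^+$, create a nonterminal $[x,y]$. The initial nonterminal is $[\varepsilon,\varepsilon]$. The rules of $[x,y]$ are given by the first case which applies.
   - (a) If $i+j=n$: the rule $[x,y]\to\varepsilon$, with weight $f(xy)$.
   - (b) If $x\in X_i$: the rules $[x,y]\to a\,[xe,y]$, with weights $\theta_{a,e}$.
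   - (c) If $y\in Y_j$: the rules $[x,y]\to[x,ey]\,a$, with weights $\theta'_{a,e}$.
   - (d) Otherwise: the linear combination of the rules of the $[x',y']$, with the coefficients of (3).

---

Every pair on the right of (3) has $x'\in X_i$ or $y'\in Y_j$. It therefore falls under (b) or (c), and case (d) is not circular.

**Lemma 2.** *Fix one of the systems of Step 3. With probability at least $1-nRm/|\Omega|$, it has a solution and every solution satisfies (3) on all of $\Sigma^{n-i-j}$.*

*Proof.* Write $x_1=x$, $y_1=y$, $X_i=(x_2,\dots,x_m)$ and $Y_j=(y_2,\dots,y_m)$. Let $z_1,\dots,z_{Rm}$ be the tests. The coordinates of all these soft words are independent and uniform in $\Omega$.

First regard the coordinates of the $x_s$ and $y_t$ as indeterminates $\xi$. Let $\rho$ be the rank of the $m^2$ functions $h_{x_s,y_t}$ over the field $K(\xi)$. Proposition 1, applied over this field, gives $\rho\le Rm<m^2$. So some $h_{x_s,y_t}$ is a linear combination of the others. Apply the automorphism of $K(\xi)$ which exchanges $x_s$ with $x_1$ and $y_t$ with $y_1$. It shows that $h_{x_1,y_1}$ is a linear combination of the others. Hence there is a set $I$ of $\rho$ index pairs, not containing $(1,1)$, whose functions are independent. Consider

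$$\Delta=\det\big(f(x_s\,z_r\,y_t)\big)_{(s,t)\in I,\ 1\le r\le\rho}.$$

This is a polynomial of degree at most $n\rho$ in the coordinates of the $x_s$, $y_t$ and $z_r$. It is nonzero because, by independence, it is nonzero for some choice of ordinary words $z_r$. By the Schwartz–Zippel lemma [17], it vanishes at a random point with probability at most $n\rho/|\Omega|$.

Take a point where $\Delta\neq0$. All minors of order $\rho+1$ of the family $(h_{x_s,y_t})$ vanish identically, so its span at this point has dimension at most $\rho$. The functions indexed by $I$ are independent on the tests. They therefore form a basis of the span, and restriction to the tests is injective on the span. The first fact gives a solution of (3). The second shows that a relation which holds on the tests holds everywhere. ∎

**Theorem 1.** *Let $f$ be computed by a weighted linear grammar with $k$ nonterminals. With probability at least $1-\delta$, CORNER returns a weighted linear grammar with $O(d^2k^2n^4)$ nonterminals which equals $f$ on $\Sigma^n$ and vanishes elsewhere. It makes $O(d^2k^4n^6)$ nonadaptive soft queries and runs in time polynomial in $d,k,n$ and $\log(1/\delta)$.*

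*Proof.* Step 1 fails with probability at most $2d/|\Omega|$. There are at most $n^2d^2R^2/2$ systems in Step 3. By Lemma 2, the probability that anything goes wrong is at most

$$\frac{2d+n^3d^2R^3(R+1)/2}{|\Omega|}\le\delta.$$

Suppose that nothing does. We show by decreasing induction on $i+j$ that $[x,y]$ computes $h_{x,y}$ on the words of length $n-i-j$, and zero on other words. Case (a) is immediate. In case (b), multilinearity gives

$$h_{x,y}(aw)=\sum_{e\in E}\theta_{a,e}\,h_{xe,y}(w),$$

and $[xe,y]$ is a nonterminal of level $(i+1,j)$. Case (c) is symmetric. Case (d) follows from these two cases and (3). The nonterminal $[\varepsilon,\varepsilon]$ thus computes $f$ on $\Sigma^n$.

There are $O(n^2)$ levels, each with $O(d^2R^2)$ pairs and $O(R^2)$ tests. The remaining work is Gaussian elimination. ∎

Running CORNER for each length and adding the results gives a grammar which is correct on all words of length at most $n$. Over $\mathbb Q$, with $\Omega$ an initial segment of the integers, the bit complexity is polynomial in the same parameters and in the size of the answers.

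A noncommutative arithmetic circuit is *skew* if each product gate has a variable or a constant as one of its two arguments. The standard black box for a noncommutative polynomial evaluates it on square matrices.

**Corollary 1.** *Let $f$ be a polynomial of degree at most $n$ in $d$ noncommuting variables, computed by a skew circuit of size $s$. Given a black box for $f$ on matrices of order at most $n+1$, one can find a skew circuit for $f$ with probability $1-\delta$, in time polynomial in $s,d,n$ and $\log(1/\delta)$.*

*Proof.* Let $V$ be the span of the constant $1$ and the polynomials computed at the gates. By induction on the circuit, each of these has the form $\gamma+\sum_a a\,g_a+\sum_a g'_a\,a$, with $\gamma\in K$ and $g_a,g'_a\in V$. This is (1), so the coefficients of $f$ are computed by a linear grammar with $s+1$ nonterminals.

To answer the soft query $e_1\cdots e_\ell$, substitute for each variable $a$ the matrix with entries $e_p(a)$ in positions $(p-1,p)$, for $1\le p\le\ell$, and zeros elsewhere. The entry $(0,\ell)$ of the result is the answer. Apply Theorem 1 to each degree, with confidence parameter $\delta/(n+1)$. The grammars obtained are acyclic, so they are skew circuits. ∎

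The argument also handles more than two reading heads. A *weighted $t$-tape automaton* is defined as in (1), on $t$-tuples of words, with one term for removing the first letter of each nonempty tape.

**Corollary 2.** *Fix $t$. From soft queries to a weighted $t$-tape automaton with $k$ states, one can find in randomized time polynomial in $d,k,n$ a weighted $t$-tape automaton which agrees with it on all inputs with given tape lengths $n_1,\dots,n_t\le n$.*

*Proof.* Take $R=tk(n+1)^{t-1}$ and $m=R+1$. Draw a basis $E$ and lists $X_i,X_i^+$ independently for each tape. A state is a tuple $(x_1,\dots,x_t)$ of words from the extended lists. Call tape $r$ *open* if $|x_r|<n_r$.

If no tape is open, the value of the state is queried. If $x_r$ belongs to a list $X_i$ on some open tape, the state reads that tape as in (b). Otherwise, fix the words on the closed tapes. On each of the $p\geq1$ open tapes, let the word range over $x_r$ and the $R$ words of $X_{|x_r|}$.

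Expand the recurrence until the word on some open tape is used up. What remains is specified by that tape, a state of the target, and a suffix of each other word. So the $m^p$ residuals span at most $Rm^{p-1}<m^p$ dimensions. The proof of Lemma 2 now applies with $Rm^{p-1}$ tests and a larger set $\Omega$, the automorphism exchanging two words on each open tape. This supplies the rules of type (d), and we conclude as in Theorem 1. ∎

## 4 Learning linear grammars from membership queries

From now on all words are ordinary. We first describe the hypothesis used by both of our algorithms.

*Tables.* A *table* specifies, for each level $(i,j)$, sets

$$X_{ij}\subseteq X^+_{ij}\subseteq\Sigma^i,\qquad Y_{ij}\subseteq Y^+_{ij}\subseteq\Sigma^j.$$

We require $X^+_{00}=Y^+_{00}=\{\varepsilon\}$ and, for $i+j<n$,

$$X_{ij}\Sigma\subseteq X^+_{i+1,j},\quad Y^+_{ij}\subseteq Y^+_{i+1,j},\quad \Sigma Y_{ij}\subseteq Y^+_{i,j+1},\quad X^+_{ij}\subseteq X^+_{i,j+1}.\tag{4}$$

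The *pairs* of the level are the elements of $X^+_{ij}\times Y^+_{ij}$. A pair $(x,y)$ is *basic* if $x\in X_{ij}$ or $y\in Y_{ij}$.

For $i+j<n$, the table also has a list of tests $T_{ij}$ in $\Sigma^{n-i-j}$, and stores the restriction $\hat h_{x,y}$ of each $h_{x,y}$ to these tests. For $i+j=n$, it stores $f(xy)$. All these numbers are obtained by membership queries.

For $z\in\Sigma^n$, write $z_{[ij]}=z_{i+1}\cdots z_{n-j}$. The following procedure tries to compute $f(x\,z_{[ij]}\,y)$ for each pair. It makes no queries and takes time polynomial in the size of the table.

---

**Algorithm FILL**

**Input:** a table and a word $z\in\Sigma^n$. **Output:** a prediction of $f(z)$.

Give each pair $(x,y)$ with $|x|+|y|=n$ the value $f(xy)$. Then treat the other levels $(i,j)$ by decreasing $i+j$.

1. A pair with $x\in X_{ij}$ copies the value of $(xz_{i+1},y)$, if there is one. Every other basic pair copies the value of $(x,z_{n-j}y)$, if there is one.
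2. For each pair still without a value, try to write $\hat h_{x,y}$ as a linear combination of the $\hat h_{x',y'}$ of the pairs which received a value in Step 1. If this is possible, give $(x,y)$ the same combination of their values.

Return the value of $(\varepsilon,\varepsilon)$, or $0$ if it has none.

---

The copied pairs exist by (4). The next lemma says that FILL rarely assigns a wrong value. Its proof is the standard argument for learning a subspace from random elements (see [9]).

**Lemma 3.** *Suppose that each level has at most $D$ pairs. Suppose that $T_{ij}$ consists of the middles $z_{[ij]}$ of $N\ge4n^2D/(\eta\delta)$ fresh examples, drawn after $X^+_{ij}$ and $Y^+_{ij}$ have been fixed. Then, with probability at least $1-\delta/2$, the following holds for all $z$ outside a set of measure at most $\eta/2$: every value given by FILL to a pair $(x,y)$ of level $(i,j)$ equals $f(x\,z_{[ij]}\,y)$.*

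*Proof.* At a level with $i+j<n$, let $H(w)$ be the vector of the numbers $f(xwy)$, indexed by the pairs. Say that $z$ is *covered* at this level if $H(z_{[ij]})$ lies in the span of the $H(w)$, $w\in T_{ij}$.

Among $N+1$ vectors of $K^D$, at most $D$ lie outside the span of the others. By symmetry, the expected measure of the uncovered words is at most $D/(N+1)$. There are at most $n^2$ such levels. By Markov's inequality, with probability at least $1-\delta/2$, the words uncovered at some level have measure at most $\eta/2$.

If $z$ is covered at every level, each linear relation between the $\hat h_{x,y}$ also holds at $z_{[ij]}$. Both steps of FILL then preserve correctness. ∎

It remains to choose the table so that $(\varepsilon,\varepsilon)$ receives a value.

*Distributions of small rank.* We say that $\mu$ has *rank at most $q$* if, for each $i$, the real matrix $(\mu(uv))_{u\in\Sigma^i,\,v\in\Sigma^{n-i}}$ has rank at most $q$. Product distributions have rank 1. The first $n$ outputs of a hidden Markov model with $q$ states have rank at most $q$.

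At a given level $(i,j)$, write a word as $xwy$ with $|x|=i$ and $|y|=j$. Let $\mu_L,\mu_M,\mu_R$ be the marginal distributions of the three parts.

**Lemma 4.** *If $\mu$ has rank at most $q$, then at every inner level and for every $C>0$,*

$$\mu\{xwy:\ \mu(xwy)>C^2\mu_L(x)\mu_M(w)\mu_R(y)\}\le 2q/C.$$

*Proof.* Let $\nu$ be a distribution on pairs, with marginals $\nu_1,\nu_2$, whose matrix has rank at most $q$. On the supports of the marginals, consider the matrix with entries $\nu(u,v)/\sqrt{\nu_1(u)\nu_2(v)}$. Its operator norm is at most 1 by the Cauchy–Schwarz inequality, so the sum of its squared entries is at most $q$. This sum is the expectation under $\nu$ of $\nu(u,v)/(\nu_1(u)\nu_2(v))$. The ratio therefore exceeds $C$ with probability at most $q/C$.

Apply this to the pair $(x,wy)$ and to the pair $(w,y)$. The matrix of the latter is obtained by adding rows of the matrix of $(xw,y)$, so it also has rank at most $q$. Multiplying the two ratios gives the claim. ∎

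Fix an integer $m\ge2$ and a set $G\subseteq\Sigma^n$. At an inner level, let $xwy\in G$ and put $x_1=x$, $y_1=y$. Call the words $x_2,\dots,x_m$ and $y_2,\dots,y_m$ a *support* for $xwy$ if

$$h_{x,y}\in\operatorname{span}\{h_{x_s,y_t}:\ (s,t)\ne(1,1),\ x_s\,w\,y_t\in G\}.\tag{5}$$

Say that $xwy$ is *supported* at this level if independent draws $x_s\sim\mu_L$ and $y_t\sim\mu_R$, for $s,t\ge2$, give a support with probability at least $1/2$. Note that (5) may only use words which are themselves in $G$. This is what allows the relations to be iterated.

**Lemma 5.** *Let $\mu$ have rank at most $q$, let $R=kn$ and let $m\ge64q^2n^6R/\eta^3$. There is a set $G\subseteq\Sigma^n$ with $\mu(G)\ge1-\eta/2$ in which every word is supported at every inner level.*

*Proof.* Start with $G=\Sigma^n$. As long as some word of $G$ is unsupported at some inner level, delete it and charge it to that level. The process ends with a set in which all words are supported. We must bound the measure of the deleted words.

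Fix an inner level and a middle word $w$. Draw $x_1,\dots,x_m\sim\mu_L$ and $y_1,\dots,y_m\sim\mu_R$ independently, and define

$$\Phi_w(G)=\mathbb E\ \dim\operatorname{span}\{h_{x_s,y_t}:\ x_s\,w\,y_t\in G\}.$$

By Proposition 1, $0\le\Phi_w\le Rm$. No deletion increases $\Phi_w$.

Consider the deletion of a word $xwy$ charged to this level, and let $G$ be the set just before it. Let $\mathcal E_{st}$ be the event that $(x_s,y_t)=(x,y)$ and

$$h_{x,y}\notin\operatorname{span}\{h_{x_{s'},y_{t'}}:\ (s',t')\ne(s,t),\ x_{s'}\,w\,y_{t'}\in G\}.$$

Since $xwy$ is unsupported, each $\mathcal E_{st}$ has probability at least $\mu_L(x)\mu_R(y)/2$. On $\mathcal E_{st}$, the pair $(x,y)$ occurs nowhere else in the array, because a second occurrence would put $h_{x,y}$ in the span. Hence the $m^2$ events are disjoint, and on each of them the deletion lowers the dimension by one.

So this deletion lowers $\Phi_w$ by at least $m^2\mu_L(x)\mu_R(y)/2$. Summing over the words with middle $w$ which are charged to this level gives

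$$\sum\mu_L(x)\mu_R(y)\le 2R/m.$$

Multiply by $\mu_M(w)$ and sum over $w$. The words charged to this level have measure at most $2R/m$ under the product of the three marginals. By Lemma 4, their $\mu$-measure is at most $2q/C+2RC^2/m$.

There are at most $n^2/2$ inner levels. With $C=4qn^2/\eta$, the total is at most

$$\frac{n^2q}{C}+\frac{n^2RC^2}{m}\le\frac\eta4+\frac\eta4.\qquad∎$$

The set $G$ serves only in the analysis. The learner never computes it.

**Theorem 2.** *Over any field, weighted linear grammars with $k$ nonterminals are PAC learnable with membership queries under every distribution on $\Sigma^n$ of rank at most $q$, in time polynomial in $d,k,n,q,1/\eta$ and $1/\delta$. The learner needs to know only the bound $q$ about the distribution.*

*Proof.* Take the least $m$ allowed by Lemma 5, and let $g=\lceil\log_2(2n^2d^n/\delta)\rceil$. Draw two independent samples of $g(m-1)$ examples. Let $X_i$ be the set of prefixes of length $i$ of the first, and $Y_j$ the set of suffixes of length $j$ of the second. Put

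$$X_{ij}=X_i,\quad X^+_{ij}=X_i\cup X_{i-1}\Sigma,\qquad Y_{ij}=Y_j,\quad Y^+_{ij}=Y_j\cup\Sigma Y_{j-1},$$

with $X_{-1}=Y_{-1}=\emptyset$. These sets satisfy (4). Draw the tests as in Lemma 3 and output FILL with this table, which has polynomial size.

Let $G$ be given by Lemma 5. It does not depend on the samples. At each inner level, the samples provide $g$ independent trials of (5). A given word of $G$ fails all of them with probability at most $2^{-g}$. So, with probability at least $1-\delta/2$, every word of $G$ has a support taken from $X_i$ and $Y_j$ at every inner level. Assume that this holds.

Fix an input $z$. We claim that each pair $(x,y)$ with $x\,z_{[ij]}\,y\in G$ receives a value, and we argue by decreasing induction on $i+j$. This is clear when $i+j=n$.

A basic pair copies from a pair of the next level which represents the same word of length $n$. It therefore receives a value in Step 1.

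If the pair is not basic, then $i,j\ge1$ and the level is inner. By (5), $h_{x,y}$ is a combination of the functions of basic pairs whose words lie in $G$. These pairs received values in Step 1. The relation holds in particular on the tests, so $(x,y)$ receives a value in Step 2. This proves the claim.

Thus $(\varepsilon,\varepsilon)$ receives a value whenever $z\in G$. Lemmas 3 and 5 bound the error by $\eta$, with probability at least $1-\delta$. ∎

*Arbitrary distributions.* When $\mu$ is arbitrary, we build a table in which every pair receives a value. The next lemma bounds the number of prefixes and suffixes which must be kept after a block of $L$ letters has been read at each end.

**Lemma 6.** *At an inner level, let $X^+=P\,\Sigma^L$ and $Y^+=\Sigma^LS$ for some sets of words $P,S$, and fix a list of tests. For $X\subseteq X^+$ and $Y\subseteq Y^+$, let*

$$U=\operatorname{span}\{\hat h_{x,y}:\ (x,y)\in X^+\times Y^+,\ x\in X\text{ or }y\in Y\}.$$

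*Start with $X=Y=\emptyset$. As long as some $\hat h_{x,y}$ lies outside $U$, add $x$ to $X$ and $y$ to $Y$. This process stops after at most $kn(|P|+|S|)+2kd^L$ rounds.*

*Proof.* Extend $\hat h$ bilinearly to formal linear combinations of the words of $X^+$ and of $Y^+$. With the notation of Lemma 1, define linear maps on these combinations by

$$\alpha(x)=\big(c'(x,y'')\big)_{y''\text{ a suffix of a word of }S},\qquad \beta(y)=\big(c(x'',y)\big)_{x''\text{ a prefix of a word of }P}.$$

Their ranks are at most $kn|S|$ and $kn|P|$. Let $Z$ be the span of the coordinates of $w\mapsto F(uw)$ and $w\mapsto F(wu)$, for $1\le|u|<L$, restricted to the tests. Then $\dim Z\le2kd^L$.

Let $\mathbf x,\mathbf y$ be combinations with $\alpha(\mathbf x)=0$ and $\beta(\mathbf y)=0$, and expand $\hat h_{\mathbf x,\mathbf y}$ by (2). If $|y'|\ge L$, then $y''$ is a suffix of a word of $S$, so these terms cancel because $\alpha(\mathbf x)=0$. The terms with $|x'|\ge L$ cancel because $\beta(\mathbf y)=0$. Hence $\hat h_{\mathbf x,\mathbf y}\in Z$.

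We show that each round increases

$$\dim\operatorname{span}\alpha(X)+\dim\operatorname{span}\beta(Y)+\dim(Z\cap U).$$

None of the three terms can decrease. Suppose that adding $x$ and $y$ leaves the first two unchanged. Then there are combinations $\mathbf x_0,\mathbf y_0$ of the old words of $X$ and $Y$ such that $\alpha(x-\mathbf x_0)=0$ and $\beta(y-\mathbf y_0)=0$. The function $\hat h_{x-\mathbf x_0,\,y-\mathbf y_0}$ lies in $Z$, and it differs from $\hat h_{x,y}$ by an element of the old space $U$. It therefore belongs to the new space $U$ and not to the old one, so the third term increases. The three dimension bounds give the result. ∎

**Theorem 3.** *Over any field, weighted linear grammars with $k$ nonterminals are PAC learnable with membership queries under every distribution on $\Sigma^n$, in time*

$$2^{O(\sqrt{n\log d\,\log(kn)})}\cdot\operatorname{poly}(d,k,n,1/\eta,1/\delta).$$

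*Proof.* Assume $n\ge2$ and let $1\le L\le n$. By putting fewer than $L$ ignored letters in front of every word, we may suppose that $L$ divides $n$. This adds fewer than $L$ nonterminals and at most doubles $n$.

We build a table over the alphabet $\Gamma=\Sigma^L$, for words of $n/L$ blocks, treating the levels by increasing $i+j$. Put $X^+_{0j}=Y^+_{i0}=\{\varepsilon\}$ and

$$X^+_{ij}=\Big(\bigcup_{j'\le j}X_{i-1,j'}\Big)\Gamma\quad(i\ge1),\qquad Y^+_{ij}=\Gamma\Big(\bigcup_{i'\le i}Y_{i',j-1}\Big)\quad(j\ge1).$$

If $i+j<n/L$, draw fresh tests as in Lemma 3, and then choose $X_{ij}$ and $Y_{ij}$ as follows.

- If $i=0$, take $X_{ij}=\{\varepsilon\}$ and $Y_{ij}=\emptyset$.
- If $j=0<i$, take $X_{ij}=\emptyset$ and $Y_{ij}=\{\varepsilon\}$.
- Otherwise, take the sets produced by Lemma 6.

If $i+j=n/L$, take $X_{ij}=Y_{ij}=\emptyset$. Condition (4) holds over $\Gamma$.

At each level with $i+j<n/L$, every $\hat h_{x,y}$ is a linear combination of those of the basic pairs. By decreasing induction, FILL gives a value to every pair on every input. Lemma 3 then bounds the error.

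Let $b_s$ be the largest size of a set $X_{ij}$ or $Y_{ij}$ with $i+j\le s$. We have $b_0=1$, and Lemma 6 gives

$$b_s\le 2kn^2b_{s-1}+2kd^L.$$

Hence $b_s\le(4kn^2)^sd^L$. Each level has at most $D=\big(n(4kn^2)^{n/L}d^{2L}\big)^2$ pairs, and the running time is polynomial in $D$, $1/\eta$ and $1/\delta$. The result follows by taking $L=\min\big\{n,\lceil\sqrt{n\log(kn)/\log d}\,\rceil\big\}$. ∎

## 5 Conclusion

Weighted linear grammars can be learned without seeing their derivations, although their Hankel rank may be exponential. Soft queries give exact identification at each length in polynomial time, and thus a polynomial-time learning algorithm for noncommutative skew circuits. Ordinary membership queries give polynomial time under hidden Markov distributions and subexponential time under all distributions.

Our algorithms use exact answers, and their hypotheses are built for a given bound on the length. We leave open whether ordinary membership queries give polynomial time under arbitrary distributions, and whether a single grammar valid for all lengths can be found efficiently.
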